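# The Lavrentiev gap for two-dimensional control problems with arbitrary state constraints: Lipschitz reparametrization and the sharp growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and let $b$ be continuous. We minimize $\int_\Omega\Lambda(x,y,u)\,dx$ under the constraints
$$Dy=b(y)u,\qquad y(\overline\Omega)\subset\mathscr S,$$
with free boundary values or with a Dirichlet datum driven by a bounded control. The Lagrangian is Borel and grows like $\Phi(|u|)$, where $\Phi$ is convex and doubling and $\Phi(t)/t^2$ is nondecreasing. We prove that all such problems are free of the Lavrentiev gap if and only if $\int_1^\infty t/\Phi(t)\,dt<\infty$. The main step is a two-dimensional substitute for parametrization by arc length: a map on a planar domain with gradient in the Lorentz space $L^{2,1}$ becomes locally Lipschitz, with bounded gradient, after composition with a Lipschitz map of the plane. The latter equals the identity outside a small set and need not be injective.

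**Keywords.** Lavrentiev gap; State constraint; Reparametrization; Lorentz space; Lipschitz approximation.

**2020 Mathematics Subject Classification.** 49J45, 49N60, 46E35.

## 1. Introduction

Let $(\mathscr P)$ be the problem of minimizing
$$F(y,u)=\int_\Omega\Lambda(x,y(x),u(x))\,dx$$
among the pairs that satisfy $Dy=b(y)u$ and whose state $y$ takes values in a given set $\mathscr S\subset\mathbb R^n$. The Lavrentiev phenomenon occurs if the infimum increases when only bounded controls are allowed.

When $\Omega$ is an interval, Alberti and Serra Cassano [1] excluded the phenomenon for a wide class of autonomous problems without state constraints. Cellina, Ferriero and Marchini [7] and Mariconda [15] used competitors of the form $y\circ\psi$. These stay in the image of $y$ and obey the same linear dynamics. This is why the theorem of [15], for radially convex Lagrangians and one prescribed end point, needs no hypothesis on $\mathscr S$.

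In several variables there are general non-occurrence theorems for scalar problems [3, 4] and for convex vectorial ones [13], but their approximations do not respect arbitrary state constraints. Such constraints lead to a question of Heinonen, Koskela, Shanmugalingam and Tyson [11, Remark 6.9]: when can a Sobolev map be approximated by Lipschitz maps with the same target? Positive answers are known for manifolds [18], for Lipschitz connected spaces [10], and for Heisenberg groups when the domain has low dimension [8]. All of them use the geometry of the target. In the opposite direction, Hajłasz [9] found compact targets for which approximation fails in $W^{1,p}$ when $p$ equals the dimension of the domain; see also [10].

We determine, in two variables, which growth of $\Lambda$ makes the geometry of the constraints irrelevant. For Lagrangians that grow like $\Phi(|u|)$, with $\Phi$ as in Section 2.1, the necessary and sufficient condition is
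$$\int_1^\infty\frac{t}{\Phi(t)}\,dt<+\infty. \tag{C}$$
Thus $t^p$ qualifies exactly for $p>2$, and $t^2\log^\alpha(e+t)$ exactly for $\alpha>1$.

Condition (C) is Calderón's condition for differentiability almost everywhere [6]. Its Lorentz counterpart is $Dy\in L^{2,1}$ [12, 19]. Theorem 3.1 shows that maps in this class are Lipschitz up to reparametrization, as $W^{1,1}$ curves are.

The difficulty is that $y$ may concentrate on arbitrarily many nested generations of small sets. Each set must receive enough area in the new parametrization, and under (C) one cannot afford to lose a fixed fraction of the area at each generation. We combine two constructions.

* The first cuts the surface into parts of comparable size. It is related to the balanced box decompositions of [2].
* The second prescribes areas through a composition of piecewise affine maps, in the manner of Rivière and Ye [17].

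The second construction cannot always keep its distortion bounded, by the examples of Burago–Kleiner [5] and McMullen [16]. We restart it when necessary, and a concavity estimate pays for all the restarts.

Unlike [15], we impose growth conditions on $\Lambda$, take $b$ continuous, and have no control constraint. The proof uses that boundaries of rectangles are curves, and we make no claim in three or more variables.

## 2. Basic assumptions and the Lavrentiev gap

### 2.1. Basic Assumptions

* $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain and $\mathscr S$ is any subset of $\mathbb R^n$.
* $b:\mathbb R^n\to\mathbb R^{n\times m}$ is continuous.
* $\Phi:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$. The function $\Phi(t)/t^2$ is nondecreasing, and $\Phi(2t)\le C_\Phi\Phi(t)$.
* $\Lambda:\Omega\times\mathbb R^n\times\mathbb R^{m\times2}\to[0,\infty)$ is Borel and, for some $c>0$,
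$$c\,\Phi(|u|)-c^{-1}\le\Lambda(x,y,u)\le c^{-1}(1+\Phi(|u|)).$$

A pair $(y,u)$ is *admissible* if $y\in W^{1,1}(\Omega;\mathbb R^n)\cap C(\overline\Omega;\mathbb R^n)$, $u$ is measurable, and
$$Dy=b(y)u\ \text{ a.e.},\qquad y(\overline\Omega)\subset\mathscr S,\qquad F(y,u)<+\infty .$$
Problem $(\mathscr P)$ may be free, or may carry a condition $y=y_0$ on $\partial\Omega$. In the second case we assume that $y_0$ is Lipschitz and that its tangential derivative is $b(y_0)u_0$ for some bounded measurable $u_0$.

### 2.2. Notation

We write $|\cdot|$ for the Lebesgue measure of a set and the operator norm of a matrix. For $v\ge0$,
$$\|v\|_{2,1}=\int_0^\infty|\{v>t\}|^{1/2}\,dt .$$
Rectangles are closed, with sides parallel to the axes. The *aspect ratio* of a set is the ratio of the longer to the shorter of its two coordinate projections.

### 2.3. The gap

**Definition 2.1.** There is *no Lavrentiev gap* at an admissible pair $(y,u)$ if there are admissible pairs $(y_k,u_k)$, with $y_k$ Lipschitz and $u_k$ bounded, such that
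$$F(y_k,u_k)\to F(y,u),\qquad \|y_k-y\|_\infty\to0,\qquad\int_\Omega\Phi(|u_k-u|)\,dx\to0.$$

If there is no gap at any admissible pair, the Lavrentiev phenomenon does not occur.

## 3. Reparametrization and non-occurrence of the gap

**Theorem 3.1 (Lipschitz reparametrization).** *There is an absolute constant $C$ with the following property. Let $v\ge0$ belong to $L^{2,1}(\mathbb R^2)$ and have compact support, and put $r=C\|v\|_{2,1}$. There is a $C$-Lipschitz map $\psi:\mathbb R^2\to\mathbb R^2$ such that:*

1. *$|\{\psi\ne\mathrm{id}\}|\le r^2$, $\|\psi-\mathrm{id}\|_\infty\le r$, and $\psi(x)=x$ if $\operatorname{dist}(x,\operatorname{supp}v)>r$.*
2. *Let $O$ be open, $k>0$, and let $y\in W^{1,1}_{\rm loc}(O;\mathbb R^n)$ be continuous with $|Dy|\le k(1+v)$ a.e. Then $y\circ\psi$ is locally Lipschitz on $\psi^{-1}(O)$ and $|D(y\circ\psi)|\le Ck$ a.e.*

If $O$ is bounded and $Dy\in L^{2,1}(O)$, one takes $v=k^{-1}|Dy|\chi_{\{|Dy|>k\}}$. Then $r=o(1/k)$ as $k\to\infty$.

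**Theorem 3.2 (The sharp growth condition).** *Let $\Phi$ be as in Section 2.1.*

1. *If* (C) *holds, then no problem satisfying the Basic Assumptions has a Lavrentiev gap at any admissible pair $(y,u)$. One can take $y_k=y\circ\psi_k$ with $\psi_k:\overline\Omega\to\overline\Omega$ Lipschitz, and $(y_k,u_k)=(y,u)$ outside sets whose measure tends to zero.*
2. *If* (C) *fails, there is a Dirichlet problem on the unit disc, with $b$ the identity, $\Lambda=\Phi(|u|)$ and $\mathscr S\subset\mathbb R^3$ compact, whose infimum over bounded controls is finite and strictly larger than its infimum.*

**Remark 3.3.** If the columns of $b$ are the standard horizontal fields of the first Heisenberg group, admissible states are horizontal maps. Part 1 with $\Phi(t)=t^p$ then gives the approximation asked for in [8, Question 1.4] for the disc, the first Heisenberg group and $p>2$.

## 4. Filling a tree of rectangles

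In this section $v\ge0$ is continuous with compact support, and $w=1+v$. The *$w$-length* of a curve is $\int w\,ds$, and the *$w$-speed* of a curve $f$ is $w(f)|f'|$.

An integer $N\ge10$ will be fixed in the proof of Lemma 4.7. Constants $C,c$ may depend on $N$, but never on $v$.

### 4.1. The tree

The root is a square containing $\operatorname{supp}v$ in its interior, so large that the mean of $w$ on it is at most $2$.

A rectangle $Q$ of aspect ratio $\vartheta\le2$ is subdivided as follows. Take the uniform grid with $N$ intervals on the short side and $N'$ on the long one, where $N'$ is an integer nearest to $N\vartheta$. Move each interior grid line, called a *cut*, parallel to itself by at most $1/20$ of the spacing. The resulting *children* $Q_i$ have aspect ratio at most $2$, and
$$\frac1{3N^2}\le p_i:=\frac{|Q_i|}{|Q|}\le\frac2{N^2}.$$
We stop at a fixed generation, so deep that $\max_Qw\le2\min_Qw$ on its rectangles. The rectangles of all generations are called *nodes*.

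Let $\lambda_0$ be a large constant. The *level* $\lambda(Q)$ is the least number $\lambda_02^j$, $j\ge0$, that bounds the means of $w$ on $Q$, on its ancestors, and on each side of these rectangles. Put
$$a(Q)=\lambda(Q)|Q|^{1/2},\qquad E_j=\bigcup\{Q:\lambda(Q)\ge\lambda_02^j\}\quad(j\ge1).$$
The $w$-length of $\partial Q$ is at most $5a(Q)$.

**Lemma 4.1.** *The cuts can be chosen at random so that:*

1. *$\lambda(Q_i)\le C\lambda(Q)$ for every child $Q_i$ of $Q$.*
2. *If a node is partitioned into nodes of level at most $\lambda$, the mean of $w$ is at most $C\lambda$ on every edge, that is, on every segment between consecutive vertices of the partition.*
3. *$\mathbb E|E_j|\le C2^{-3j/2}\int_{\{v>2^j\}}v^{3/2}$ for $j\ge1$.*

*Proof.* Let $\mathcal M_1,\mathcal M_2$ be the uncentered maximal operators along horizontal and vertical lines, and $\mathcal M$ the planar one. Put $W=\mathcal M_1w+\mathcal M_2w$. Call a position of a cut of $Q$ *good* if:

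* the means of $w$ and $W$ on the cut are at most $C$ times their respective means on $Q$;
* for each end point $z$ of the cut, on a side $S$ of $Q$, the mean of $w$ on every subsegment of $S$ containing $z$ is at most $C$ times its mean on $S$.

By Chebyshev's inequality and the weak $(1,1)$ inequality on $S$, at least half of the allowed positions are good if $C$ is large. Choose each cut uniformly among its good positions. Claim 1 follows.

For Claim 2, a boundary edge is a whole side of a node. An interior edge $J$ separates two nodes $Q',Q''$ of the partition. These lie in two children of their last common ancestor, and the two children share a whole side $S\supset J$. If $J=S$ we are done. Otherwise an end point $z$ of $J$ is interior to $S$ and is a corner of, say, $Q'$. Let $Q$ be the last ancestor of $Q'$ of which $z$ is not a corner. Then $z$ is an end point of a cut of $Q$, and $J$ lies on the corresponding side of $Q$. The second property of good cuts applies.

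For Claim 3, let $t=\lambda_02^{j-1}$. On a maximal node of level greater than $t$, the mean of $w$ exceeds $t$ on the node or on one of its sides. In the first case the node lies in $\{\mathcal MW>t/C\}$. In the second case suppose that the side is horizontal. It lies on a cut $L$ of an ancestor $Q$, and in a component $I$ of a horizontal section of $\{\mathcal M_1w>t\}$. If $L\subset I$, then $Q\subset\{\mathcal MW>t/C\}$. Otherwise $I$ has an end point $z\in L$. The maximal nodes with a side in $I\cap L$ then have total area at most $C\min(|I|,|Q|^{1/2})^2$.

Given $Q$, the height of each of its horizontal cuts has density at most $C|Q|^{-1/2}$. The expected total area of these last nodes is therefore at most
$$C\,\mathbb E\int\sum_{I}\sum_{z\in\partial I}\sum_{Q\ni z}\frac{\min(|I|,|Q|^{1/2})^2}{|Q|^{1/2}}\,dx_2\le C\int\sum_I|I|\,dx_2=C|\{\mathcal M_1w>t\}|.$$
Vertical sides are treated in the same way, so $\mathbb E|E_j|\le C|\{\mathcal MW>t/C\}|$. For $\lambda_0$ large, this set is contained in
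$$\{\mathcal M(\mathcal M_1+\mathcal M_2)(v\chi_{\{v>2^j\}})>2^j\}.$$
The maximal operators are bounded on $L^{3/2}$, which gives Claim 3. $\square$

### 4.2. Chains, cells and collars

Let $\mathscr T$ be a *subtree*: it starts from a node $Q_*$, and each of its nodes is either a leaf or has all its children in $\mathscr T$. Let $\Gamma$ be the graph formed by the boundaries of its nodes, with the $w$-length. Define
$$T(\mathscr T)=\sum_\lambda\lambda\,\Big|\bigcup\{Q\in\mathscr T\text{ not a leaf}:\lambda(Q)=\lambda\}\Big|^{1/2}.$$

We view $\partial Q$ as a positively oriented loop based at the lower left corner of $Q$. A *chain* is a sequence $P=(Q_1,c_1,\dots,c_{\nu-1},Q_\nu)$. Here the $Q_i$ are nodes of $\mathscr T$ with disjoint interiors, and the *link* $c_i$ is a path in $\Gamma$ from the base point of $Q_i$ to that of $Q_{i+1}$. Put
$$\ell(P)=\sum_i a(Q_i)+\sum_i\operatorname{length}_w(c_i),\qquad \gamma(P)=\prod_i(c_1\cdots c_{i-1})\,\partial Q_i\,(c_1\cdots c_{i-1})^{-1}.$$
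The loop $\gamma(P)$ is not contractible in $\Gamma$, because it winds once around $Q_1$. After cancellations its $w$-length is at most $5\ell(P)$.

The boundary of a grid is a product of conjugates of the boundaries of its faces, and only finitely many types of grids occur. We can therefore *open* a non-leaf node $Q$ of a chain. This replaces $Q$ by its children and preserves the free homotopy class of $\gamma(P)$. It inserts links between the children and prolongs the two adjacent links, by a total $w$-length at most $Ca(Q)$.

A *$P$-loop* on the boundary of a planar region $R$ is a map $\partial R\to\Gamma$ that is freely homotopic to $\gamma(P)$, has $w$-speed at most $3$, and has $w$-length at most $5\ell(P)$.

**Proposition 4.2 (Filling).** *There is a constant $C_0$ with the following property. For each leaf $Q$ of $\mathscr T$, let $g_Q$ be a Lipschitz map from a square of side $r(Q)\ge a(Q)$ into $Q$, whose boundary values form a $Q$-loop. Put $\|r\|^2=\sum r(Q)^2$. Let $R$ be a rectangle of aspect ratio at most $2$ with*
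$$|R|^{1/2}\ge C_0\,(T(\mathscr T)+\|r\|).$$
*Then every $Q_*$-loop on $\partial R$ extends to a Lipschitz map $\psi:R\to Q_*$. On disjoint squares, one for each leaf, $\psi$ is a translate of $g_Q$. Elsewhere $w(\psi)|D\psi|\le C_0$ a.e.*

The rest of the section proves this proposition. Put $B=12N^2$. The remaining constants are chosen in the order
$$A\ \text{(large)},\qquad \rho,\ \varepsilon_0,\ \delta\ \text{(small)},\qquad K_1,\ K_2=3K_1/\delta,\ K\ \text{(large)}.$$
Constants $C$ may depend on $A$. Constants $C_\rho$ may also depend on $\rho$.

A *cell* is a set of positive area and aspect ratio at most $A$ of the form
$$\{f_1(x_2)\le x_1\le f_2(x_2),\ \ f_3(x_1)\le x_2\le f_4(x_1)\},$$
with $\varepsilon_0$-Lipschitz functions $f_i$. A cell $R$ contains its bounding rectangle shrunk by $C\varepsilon_0|R|^{1/2}$. It is star-shaped with respect to a central disc of radius $c|R|^{1/2}$. For $d\le|R|^{1/2}/2$, let $R^d$ be the concentric homothetic copy with $|R^d|^{1/2}=|R|^{1/2}-d$.

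**Lemma 4.3 (Collars).** *Let $f:\partial R\to\Gamma$ and $f':\partial R^d\to\Gamma$ be freely homotopic, non-contractible loops of $w$-speed at most $L$ and $w$-length at most $d$. They extend to a Lipschitz map $\psi:R\setminus R^d\to\Gamma$ with $w(\psi)|D\psi|\le C(L+1)$. A contractible $f$ with the same bounds extends in this way to all of $R$.*

*Proof.* Use the homothety to parametrize both loops on the same circle. Lift them to the universal cover of $\Gamma$, which is a tree, so that they are equivariant under the same deck transformation. Both lifts contain its axis. After shifting one lift by a power of this transformation, corresponding points are at distance at most $3d$.

Interpolate along geodesics of the tree. Since the distance in a tree is convex, the intermediate loops have $w$-speed at most $L$. The transversal $w$-speed is bounded because the collar has width comparable to $d$. In the contractible case, interpolate to a point of the lifted loop and extend by a constant. $\square$

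**Lemma 4.4 (Cutting a cell).** *Let $R$ be a cell and let $q$ be an integer with $1/(6\rho)\le q\le B/\rho$. There is a set $I\subset\{1,\dots,q\}$ of at most $C\rho^{-1/2}$ indices, depending only on $q$ and the shape of $R$, with the following property.*

*Let $m_1,\dots,m_q>0$ have mutual ratios at most $9B$. Then $R$ can be cut by vertical lines into columns, and the columns by horizontal lines into cells $R_1,\dots,R_q$, with areas proportional to the $m_i$. The cells are numbered upwards in each column, starting from the right column. They have aspect ratio at most $A/5$, and $R_i$ is a rectangle for $i\notin I$.*

*Proof.* Let $h_1,h_2$ be the width and height of $R$, and put $h=(h_1h_2/q)^{1/2}$. For $\rho$ small, $h_1,h_2\ge10h$. Divide the indices into consecutive blocks of between $h_2/h$ and $3h_2/h$ elements, one block for each column. Place the lines so as to obtain the required areas.

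For $\varepsilon_0$ small, all widths and heights are comparable to $h$, within factors that depend only on $B$. This fixes $A$. Let $I$ consist of the first and last blocks and the two end indices of each block. It has at most $C(h_1+h_2)/h\le C\rho^{-1/2}$ elements. $\square$

### 4.3. The area assigned to a node

For a leaf put $U(Q)=K^2r(Q)^2$. For a node $Q$ with children $Q_i$ define, working upwards from the leaves,
$$U^\circ=\sum_iU(Q_i),\qquad \pi_i=\frac{U(Q_i)}{U^\circ},\qquad e(Q)=1-\sum_{i:\ \lambda(Q_i)=\lambda(Q)}\sqrt{p_i\pi_i},$$
$$U(Q)=U^\circ+K\,e(Q)\,a(Q)\sqrt{U^\circ}. \tag{4.1}$$
Here $0\le e(Q)\le1$. Levels do not decrease along the tree, so $U^\circ\ge K^2a(Q)^2$. Hence
$$Ka(Q)\le\sqrt{U(Q)}\ \text{ for all nodes},\qquad U(Q)\le2U^\circ\ \text{ for non-leaves}. \tag{4.2}$$
For a chain $P$, let $U(P)$ be the sum of $U$ over its nodes.

**Lemma 4.5.** $\sqrt{U(Q_*)}\le K\,(T(\mathscr T)+\|r\|)$.

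*Proof.* Put $\beta(Q)=a(Q)\sqrt{U(Q)}$. The definition of $e$ gives
$$e(Q)a(Q)\sqrt{U^\circ}\le\beta(Q)-\sum_{i:\ \lambda(Q_i)=\lambda(Q)}\beta(Q_i).$$
Sum this over the non-leaves of a fixed level $\lambda$. The sum telescopes and is at most the sum of $\beta$ over the maximal such nodes. By the Cauchy–Schwarz inequality, that is at most $\sqrt{U(Q_*)}$ times the term of index $\lambda$ in $T(\mathscr T)$. Therefore
$$U(Q_*)\le K^2\|r\|^2+K\,T(\mathscr T)\sqrt{U(Q_*)},$$
and the claim follows. $\square$

Call $Q$ *regular* if it is not a leaf and $e(Q)\le\delta$, and *irregular* otherwise. A change of level in one child forces $e(Q)\ge c$. Thus all children of a regular node have its level, and $e(Q)=\frac12\sum(\sqrt{p_i}-\sqrt{\pi_i})^2$. For regular $Q$ we get
$$\Big|\frac{\pi_i}{p_i}-1\Big|\le C\sqrt{e(Q)}\le\frac12,\qquad \frac{U(Q)}B\le U(Q_i)\le\frac{U(Q)}2. \tag{4.3}$$

Let $P$ be a chain and $R$ a cell. We call $(P,R)$ *feasible* if one of the following holds:

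* (F1) $|R|^{1/2}\ge U(P)^{1/2}+K_1\ell(P)$;
* (F2) $P$ is a single irregular node and $|R|\ge U(P)$.

### 4.4. Prescribing areas without collars

**Lemma 4.6.** *Let $Q$ be a node with children $Q_i$. Let $(q_i)$ be a probability vector with $\varepsilon:=\max|q_i/p_i-1|\le c$. There is a homeomorphism $h$ of $Q$, equal to the identity on $\partial Q$, such that*
$$\det Dh=q_i/p_i\ \text{ on }Q_i,\qquad|Dh-\mathrm{Id}|\le C\varepsilon.$$
*It is locally affine outside $n_0=n_0(N)$ segments. It depends continuously on $(q_i)$ in the uniform norm.*

*Proof.* For small $t$, map the unit square onto the trapezoid with vertices $(0,0)$, $(1+2t,0)$, $(1,1)$, $(0,1)$ as follows. Send corners to corresponding corners, and send
$$\Big(\frac12,\frac{1+2t}{2+2t}\Big)\longmapsto\Big(\frac{1+t}2,\frac12\Big).$$
Extend affinely on the four triangles around this point. The Jacobian equals $1+t$ on each triangle.

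Consider now a rectangle cut in two, and bisect it perpendicularly to the cut. Apply rescaled and reflected copies of the above map to the four parts, so that their common vertex is the corner that moves. This fixes the outer boundary and gives the two halves any prescribed constant Jacobians near $1$ that preserve the total area. Compose such maps, separating first the columns of $Q$ and then the children in each column. $\square$

**Lemma 4.7.** *Let $Q$ be a node of $\mathscr T$, and let $R$ be a rectangle of aspect ratio at most $A/5$ with $|R|\ge U(Q)$. There are a partition of $Q$ into nodes $Q'\in\mathscr T$ of level $\lambda(Q)$ and a bi-Lipschitz map $H$ of $Q$ onto $R$ such that every $(Q',H(Q'))$ is feasible. Moreover, $H$ expands lengths by a factor at least $cK\lambda(Q)$.*

*Proof.* Let $H_0$ be the affine map of $Q$ onto $R$ with positive diagonal linear part. We construct $H=H_0\circ G$ by descending the tree.

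*i) The distortion.* On a node $Q^\nu$ with ancestors $Q=Q^0\supset\dots\supset Q^{\nu-1}$, the current map is $G=h_1\circ\dots\circ h_\nu$. Here $h_j$ is a map of $Q^{j-1}$ from Lemma 4.6, with parameter $\varepsilon_j$. The Jacobian of $G$ is constant on $Q^\nu$. We shall maintain $|DG-\mathrm{Id}|\le1/10$ at all stages. Then the maps $G_j=h_{j+1}\circ\dots\circ h_\nu$ are $2$-bi-Lipschitz on $Q^\nu$.

To each node we attach a list of segments. All $n_0$ segments of $h_j$ are listed for $Q^j$. A segment of $h_j$ listed for $Q^\nu$ stays listed for a child if it meets the image under $G_j$ of that child or of a sibling touching it. The next map $h$ sends each child into the union of these siblings, if $c$ in Lemma 4.6 is small. By induction, an unlisted segment of $h_j$ misses $G_j(Q^\nu)$.

Let $n_j$ be the number of listed segments of $h_j$, and let $M$ be the mean of $DG$ on $Q^\nu$. Put
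$$\omega^2=\sum_{j=1}^\nu n_j4^{\nu-j}\varepsilon_j^2,\qquad\Delta=|M-\mathrm{Id}|_2^2+\kappa\omega^2,$$
where $|\cdot|_2$ is the Euclidean matrix norm and $\kappa\ge1$ is chosen below.

If $n_j=0$, then $Dh_j$ is constant on $G_j(Q^\nu)$. Comparing the products that give $DG$ at two points, one factor at a time, yields
$$\operatorname*{osc}_{Q^\nu}DG\le C\sum_{j:\ n_j\ne0}\varepsilon_j\le C\omega,\qquad|DG-\mathrm{Id}|\le C\sqrt\Delta. \tag{4.4}$$

*ii) One step.* Suppose that $Q^\nu$ is regular and $\Delta\le\delta$. Replace $G$ by $G\circ h$, with $h$ from Lemma 4.6. Let $M_i,\omega_i,\Delta_i$ be the resulting quantities for the children $Q_i$. The inherited lists do not depend on $(q_i)$, and $M_i$ is a boundary integral. Hence $\Delta_i$ is continuous in $(q_i)$.

An area count shows that a segment meets the $G_j$-images of at most $C_1N$ children, with $C_1$ absolute. It is therefore inherited by children of total relative area at most $18C_1/N$. We fix $N$ so that this is at most $1/8$. Then
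$$\sum p_i\omega_i^2\le\tfrac12\omega^2+n_0\varepsilon^2 .$$
Since $h$ fixes the boundary, $\sum p_iM_i=M$. Also $|M_i-M|\le C(\omega+\varepsilon)$ by (4.4). For $\kappa$ large it follows that
$$\sum p_i\Delta_i\le\Delta-\omega^2+C\varepsilon^2,\qquad|\Delta_i-\Delta|\le C(\omega+\varepsilon). \tag{4.5}$$

*iii) Choice of the areas.* Put $V=U+K_2\beta\Delta$ on $Q^\nu$, and define $V_i$ in the same way on its children. With $e=e(Q^\nu)$ and $\beta^\circ=a(Q^\nu)\sqrt{U^\circ}\le U^\circ/K$, we have
$$V_i=\pi_iU^\circ+K_2\beta^\circ\sqrt{p_i\pi_i}\,\Delta_i .$$
By (4.3) and (4.5),
$$\Big|\frac{V_i}{p_i\sum_jV_j}-1\Big|\le C\sqrt e+C\frac{K_2}K(\omega+\varepsilon).$$
So the continuous map $(q_i)\mapsto(V_i/\sum V_j)$ preserves the compact convex set $\{\varepsilon\le c\}$. Choose a fixed point, by Brouwer's theorem. At this point
$$\varepsilon\le C\sqrt e+C(K_2/K)\,\omega. \tag{4.6}$$
For $K$ large, (4.3), (4.5) and (4.6) give
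$$\sum\sqrt{p_i\pi_i}\,\Delta_i\le\Delta-\omega^2+C\varepsilon^2+C\sqrt e\,(\omega+\varepsilon)\le\Delta+Ce .$$
By (4.1), if $K\ge CK_2$,
$$\sum V_i\le U^\circ+K_2\beta^\circ\Delta+CK_2e\beta^\circ\le V.$$
The image of $Q_i$ receives the fraction $V_i/\sum V_j$ of the image of $Q^\nu$. Thus the inequality $|H_0(G(Q^\nu))|\ge V$ passes to the children. It holds initially, when $\Delta=0$. By (4.4) and (4.6), the new map satisfies $|DG-\mathrm{Id}|\le C\sqrt\delta\le1/10$.

*iv) Stopping.* Stop at $Q'$ if it is irregular or if $\Delta>\delta$. Each $h$ fixes the boundary of its node, so the maps fit together into a homeomorphism $G$ of $Q$ with $|DG-\mathrm{Id}|\le C\sqrt\delta$. For $\delta$ small, every $H(Q')$ is a cell.

If $Q'$ is irregular, (F2) holds. Otherwise
$$|H(Q')|\ge U(Q')+3K_1\beta(Q')\ge\big(\sqrt{U(Q')}+K_1a(Q')\big)^2$$
by (4.2), and (F1) holds. The expansion bound follows from $|R|\ge K^2\lambda(Q)^2|Q|$. $\square$

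### 4.5. Proof of Proposition 4.2

By Lemma 4.5 and (4.2), the pair $(Q_*,R)$ is feasible if $C_0\ge2K$. Let now $(P,R)$ be any feasible pair, with a $P$-loop given on $\partial R$. We reduce its extension problem to those of feasible pairs with smaller cells.

Put $s=|R|^{1/2}$, $\sigma=\sqrt\rho\,s$ and $\ell=\ell(P)$.

*i) Opening the heavy nodes.* A node of $P$, or a descendant of one, is *heavy* if $U>\sigma^2$ and *light* otherwise. Let $\alpha$ be the sum of $a(Q)$ over the heavy irregular nodes. Then
$$K_1\ell\le s,\qquad U(P)+K_1(\ell-\alpha)s\le s^2. \tag{4.7}$$
This is immediate under (F1). Under (F2), either the node is light and (F1) holds too, or it is heavy and $\alpha\ge\ell$.

Open all heavy non-leaves. We obtain a chain $P^*$ of light nodes and heavy leaves.

Call a heavy node of $P$ *uniform* if it and all its heavy descendants are regular. In $P^*$ it is replaced by a string of at least three light nodes of the same level. By (4.3), each has $U\ge\sigma^2/B$. We declare *unmarked* the links inside such a string, and all its nodes except the first and the last. All other links and light nodes of $P^*$ are *marked*. Let $\ell^\circ$ be the part of $\ell(P^*)$ that comes from marked objects. We claim that
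$$\ell^\circ\le C\ell+C_\rho\alpha,\qquad\ell(P^*)\le C_\rho(\ell+\alpha). \tag{4.8}$$

By (4.3), a branch of the tree contains at most $1+\log_2(1/\rho)$ heavy regular nodes. Hence there are at most $C_\rho$ such nodes in all.

A uniform node $Q$ thus contributes at most $C_\rho a(Q)$ to $\ell(P^*)$. It contributes at most $Ca(Q)$ to $\ell^\circ$, because the prolongations of the two outer links form geometric series.

Let $Q$ be a heavy node of $P$ that is not uniform. A maximal heavy irregular node $Q'\subset Q$ is reached through at most $C_\rho$ regular nodes, so $a(Q)\le C_\rho a(Q')$. For any heavy regular node in $Q$, the value of $a$ is at most $C$ times that of its last irregular ancestor in $Q$, or at most $a(Q)$ if there is none. The total contribution of all such $Q$ is therefore at most $C_\rho\alpha$. This proves (4.8).

*ii) Forming groups.* Lay out the nodes and links of $P^*$ in order along an interval, with the following *loads*.

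* An unmarked node has load $U(Q)$, and an unmarked link has load zero.
* A marked node has load $U(Q)+5K_1\sigma a(Q)$, which is at most $2\sigma^2$.
* A marked link has load $5K_1\sigma$ times its $w$-length.
* A heavy leaf has load $\sigma^2/B$. A blank segment of load $\sigma^2/B$ is inserted on each side of it.

Links and blanks may be divided, but nodes may not.

Opening a heavy irregular non-leaf lowers the sum of the $U$'s by at least $K\delta a(Q)\sigma/2$, by (4.1). Replacing the $U$ of a heavy leaf by $3\sigma^2/B$ does the same. Consequently
$$\tfrac12K\delta\alpha\sigma\le s^2. \tag{4.9}$$
For $\rho$ small and $K$ large, (4.8) shows that the total load $m$ satisfies
$$m\le U(P)-\tfrac12K\delta\alpha\sigma+5K_1\sigma\ell^\circ\le U(P)+\tfrac12K_1\ell s-2K_1\alpha s. \tag{4.10}$$
In particular $m\le s^2$. If $m<s^2/2$, append a blank that brings the total to $s^2/2$.

Each unmarked node and each heavy leaf forms a *group* by itself. Remove these and the unmarked links. Every remaining interval has load at least $\sigma^2/B$: it contains an end node of a string, or a blank next to a heavy leaf, or it is the whole layout. Cut it greedily into groups with loads in $[\sigma^2/B,3\sigma^2]$. The total number $q$ of groups lies between $1/(6\rho)$ and $B/\rho$.

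The nodes of the $i$-th group and the links between them form a chain $P_i$, possibly empty. If it consists of marked nodes, its load $m_i$ satisfies
$$U(P_i)+5K_1\sigma\ell(P_i)\le m_i\le3\sigma^2.$$
Then $\sqrt{U(P_i)}\le2\sigma$ and $K_1\ell(P_i)\le\sigma$, whence
$$\big(\sqrt{U(P_i)}+K_1\ell(P_i)\big)^2\le m_i. \tag{4.11}$$

*iii) Allotting the area.* Let $I$ be given by Lemma 4.4. If $i\in I$ and the group is an unmarked node $Q$, increase $m_i$ by $5K_1\sigma a(Q)$. Then (4.11) holds for this group too. The unmarked nodes satisfy $\sum a(Q)^2\le\ell^2$. By the Cauchy–Schwarz inequality, the total increase is at most
$$CK_1\sigma\rho^{-1/4}\ell=CK_1\rho^{1/4}\ell s .$$

Let $d=C_\rho(\ell+\alpha)$, with the constant so large that $d\ge5\ell+10q\,\ell(P^*)$. By (4.7) and (4.9), $d\le\sigma/\sqrt B$ when $K_1$ and $K$ are large. Put $m_i'=(\sqrt{m_i}+d)^2$, so that $m_i'\in[\sigma^2/B,9\sigma^2]$. Then
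$$\sum m_i'+2ds\le\max(m,s^2/2)+X,\qquad X=CK_1\rho^{1/4}\ell s+C_\rho(\ell+\alpha)s .$$

Choose $\rho$ small and then $K_1$ large, so that $X\le\frac14K_1\ell s+K_1\alpha s$. By (4.7) and (4.10), $m+X\le s^2$. By (4.7) and (4.9), $X\le s^2/2$ for $K$ large. Hence $\sum m_i'\le|R^d|$.

Lemma 4.4 now cuts $R^d$ into cells $R_i$ with
$$|R_i^d|\ge m_i,\qquad|R_i|\le18\rho|R|.$$

*iv) Values on the grid.* We have $\gamma(P^*)\simeq\hat\gamma_1\cdots\hat\gamma_q$, where the $\hat\gamma_i$ are loops with a common base point. Each is conjugate to $\gamma(P_i)$, or trivial if $P_i$ is empty, and has $w$-length at most $5\ell(P^*)$.

Map the lateral sides of the columns, and the bottom of $R^d$, to the base point. Let $R_j$ be the lowest cell of the column that contains $R_i$. Map the top side of $R_i$, from right to left and with constant speed, onto $\hat\gamma_j\cdots\hat\gamma_i$.

The resulting loop on $\partial R_i$ represents $\hat\gamma_i$, and the loop on $\partial R^d$ represents $\gamma(P^*)$. All these loops have $w$-length at most $d$ and $w$-speed at most $C$. Lemma 4.3 fills $R\setminus R^d$. It also fills $R_i$ when $P_i$ is empty.

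*v) The remaining cells.* In each of the following cases we prescribe a loop on $\partial R_i^d$ and fill $R_i\setminus R_i^d$ by Lemma 4.3.

* *The group is a heavy leaf $Q$.* Here $|R_i^d|\ge\rho U(Q)/B=\rho K^2r(Q)^2/B$. For $K$ large, $R_i^d$ contains the central square of side $r(Q)$. Place $g_Q$ on this square, and extend it to $R_i^d$ so that it is constant along rays outside the square.
* *The group is an unmarked node $Q$ and $i\notin I$.* Apply Lemma 4.7 to the rectangle $R_i^d$. Reparametrize each edge of the resulting partition of $Q$ with constant $w$-speed, and compose with $H^{-1}$. By Lemma 4.1(2) and the expansion bound for $H$, this map has $w$-speed at most $C/K\le3$. It defines compatible $Q'$-loops on the boundaries of all cells $H(Q')$, and a $Q$-loop on $\partial R_i^d$. The pairs $(Q',H(Q'))$ are feasible.
* *Any other nonempty group.* The pair $(P_i,R_i^d)$ is feasible by (4.11). Prescribe on $\partial R^d_i$ a constant speed $P_i$-loop.

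Repeat the construction for the new feasible pairs. At each step the areas decrease by the factor $18\rho<1$, while a feasible cell has area at least $\min U>0$. The process therefore ends after finitely many steps.

Each leaf is inserted exactly once. Once the map is defined on a region it is never modified there, so the gradient bounds do not accumulate. This proves Proposition 4.2. $\square$

## 5. Proofs of Theorem 3.1 and Theorem 3.2(1)

### 5.1. Continuous weights

**Proposition 5.1.** *Let $v\ge0$ be continuous with compact support, and let $w=1+v$. There are a Lipschitz map $\psi:\mathbb R^2\to\mathbb R^2$ and a finite union $\Sigma$ of rectangles of aspect ratio at most $2$ with the following properties. Each rectangle meets $\operatorname{supp}v$ and is mapped into itself. Outside $\Sigma$ one has $\psi=\mathrm{id}$ and $w\le C$. In addition, either one of the following can be required.*

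* *(a) $w(\psi)|D\psi|\le C$ and $|\Sigma|\le C\|v\|_{2,1}^2$.*
* *(b) If $\Phi$ is as in Section 2.1 and satisfies* (C)*, then*
$$w(\psi)|D\psi|\le L_\Phi,\qquad\int_\Sigma\Phi\big(1+w(\psi)|D\psi|\big)\le C'\int\Phi(v).$$

*Here $C$ is absolute, $L_\Phi$ depends only on $\Phi$, and $C'$ depends only on $C_\Phi$.*

*Proof.* *i) Choice of the tree.* Put $t_j=2^j|E_j|^{1/2}$ and $\phi_j=4^{-j}\Phi(2^j)$. The sequence $\phi_j$ is nondecreasing. Lemma 4.1(3) gives
$$\mathbb E\sum_{j\ge1}t_j\le C\sum_{j\ge1}\sum_{i\ge j}2^{(j-i)/4}\,2^i|\{v>2^i\}|^{1/2}\le C\|v\|_{2,1},$$
$$\mathbb E\sum_{j\ge1}\phi_jt_j^2\le C\int v^{3/2}\sum_{2^j<v}\phi_j2^{j/2}\le C\int\Phi(v).$$
Fix a tree that satisfies the first bound in case (a), and the second in case (b). The bounds do not depend on the size of the root.

*ii) Blocks of levels.* Fix $L=2^l\ge2C_0$. Divide the positive integers into finitely many consecutive blocks $[j_i,j_{i+1})$, with $j_0=1$ and the last block infinite. Let $\tau_i$ be the sum of the $t_j$ in block $i$.

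By downward induction on $i$, we attach to each maximal node $Q$ of level at least $\lambda_02^{j_i}$ a map on a square of side $r_i(Q)\ge a(Q)$. Consider the subtree $\mathscr T$ that starts at $Q$ and stops at level at least $\lambda_02^{j_{i+1}}$ or at the last generation. Leaves of the first kind carry the maps already constructed. Any other leaf $Q'$ carries the affine map from a square of side $a(Q')$ onto $Q'$, for which $w(g)|Dg|\le3$. Put
$$r_i(Q)=a(Q)+\tfrac12\big(T(\mathscr T)+\|r\|\big).$$
Apply Proposition 4.2 on a square of side $Lr_i(Q)$, with the constant speed parametrization of $\partial Q$. Then shrink the domain by the factor $L$. The boundary values are still a $Q$-loop.

Let $\|r_i\|^2=\sum_Qr_i(Q)^2$. Lemma 4.1(1) and Minkowski's inequality give
$$\|r_i\|\le C\tau_i+\tfrac12\|r_{i+1}\|. \tag{5.1}$$

*iii) Localization.* For a node $Q$, let $\mu(Q)$ be the sum of $r_0(Q')^2$ over those maximal nodes $Q'$ of level greater than $\lambda_0$ that lie in $Q$. Select the maximal nodes with $\mu(Q)\ge|Q|$, and let $\Sigma$ be their union. Then
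$$E_1\subset\Sigma,\qquad|\Sigma|\le\|r_0\|^2,$$
and every selected node meets $\operatorname{supp}v$.

The bounds on $\|r_0\|$ obtained below do not depend on the root. So the root is not selected if it is large enough, and the selected nodes satisfy $\mu(Q)\le C|Q|$.

The selected nodes and the remaining nodes of the last generation partition the root. On the latter nodes $w\le2\lambda_0$, and we set $\psi=\mathrm{id}$ there and outside the root. Map each remaining edge onto itself with constant $w$-speed. By Lemma 4.1, this speed is at most $C$.

For a selected node $Q$, take the subtree that stops at level greater than $\lambda_0$ or at the last generation, with leaf maps as in step ii). It satisfies $T+\|r\|\le C|Q|^{1/2}$. Proposition 4.2, applied on a fixed dilate of $Q$, extends the boundary values to $Q$.

We obtain nested sets $\Sigma=\Sigma_0\supset\Sigma_1\supset\cdots$, one for each block, such that
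$$|\Sigma_i|\le CL^{-2i}\|r_i\|^2,\qquad w(\psi)|D\psi|\le CL^i\ \text{ on }\Sigma_i\setminus\Sigma_{i+1}. \tag{5.2}$$
With a single block, this proves (a).

*iv) Choice of the blocks in case (b).* Put $\mathcal E=\sum_{j\ge1}\phi_jt_j^2$; we may assume $\mathcal E>0$. Condition (C) says that $Z=\sum_{j\ge0}1/\phi_j$ is finite. Hence $\sum t_j\le\sqrt{\mathcal EZ}$.

Choose $\nu$, depending only on $\Phi$, with $Z'=\sum_{i<\nu}1/\phi_{li}\ge Z/(2l)$. Put
$$\theta_i=\frac{\sqrt{\mathcal EZ}}{Z'\phi_{li}}\qquad(0\le i<\nu).$$
Let $j_{i+1}$ be the least integer at least $j_i+l$ for which $\tau_i\ge\theta_i$. If there is none, block $i$ is the last one. Since $\sum\theta_i\ge\sum t_j$, at most $\nu$ blocks exhaust the nonzero $t_j$. By (5.2), $w(\psi)|D\psi|\le CL^\nu$.

Each $\tau_i$ is at most $\theta_i$ plus $l$ terms of its block, and $j_i\ge li$. Therefore
$$\sum_i\phi_{li}\tau_i^2\le2\sum_i\phi_{li}\theta_i^2+2l\mathcal E\le6l\mathcal E .$$
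By (5.1) and the monotonicity of $\phi_j$, also $\sum\phi_{li}\|r_i\|^2\le C\mathcal E$. Now (5.2) and the doubling property give (b). $\square$

### 5.2. Proof of Theorem 3.1

Let $\eta_j$ be standard mollifiers. Apply Proposition 5.1(a) to $v_j=v*\eta_j$, which satisfies $\|v_j\|_{2,1}\le\|v\|_{2,1}$. A subsequence of the resulting maps $\psi_j$ converges uniformly to a $C$-Lipschitz map $\psi$.

The set $\{\psi\ne\mathrm{id}\}$ lies in $\liminf\Sigma_j$. The rectangles of $\Sigma_j$ have diameter at most $C|\Sigma_j|^{1/2}$. These two facts give Claim 1.

Put $y_j=y*\eta_j$. Locally in $O$ we have $|Dy_j|\le k(1+v_j)$ for large $j$, so $|D(y_j\circ\psi_j)|\le Ck$ locally in $\psi^{-1}(O)$. Since $y_j\circ\psi_j\to y\circ\psi$ locally uniformly, Claim 2 follows. $\square$

### 5.3. Proof of Theorem 3.2(1)

*i) Interior approximation.* Let $(y,u)$ be admissible, and extend $u$ by zero. Put
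$$v=k^{-1}|u|\chi_{\{|u|>k\}},\qquad \epsilon_k=\int_{\{|u|>k\}}\Phi(|u|),$$
so that $\epsilon_k\to0$.

Apply Proposition 5.1(b) to $v*\eta_j$ and the function $t\mapsto\Phi(kt)$, which has the same doubling constant as $\Phi$. By Jensen's inequality, $\int\Phi(k\,v*\eta_j)\le\epsilon_k$. In what follows, constants may depend on the data but not on $k$. As in Section 5.2, a subsequence of the $\psi_j$ converges to a Lipschitz map $\psi$. It satisfies Claim 1 of Theorem 3.1 with $r^2=C\epsilon_k/\Phi(k)$.

The functions $\bar u_j=((u*\eta_j)\circ\psi_j)D\psi_j$ are bounded uniformly in $j$, and
$$\int\big(\Phi(|\bar u_j|)-\Phi(Ck)\big)^+\le C\epsilon_k.$$
By convexity, a weak-$*$ limit $\bar u$ satisfies the same inequality.

Since $b\circ y$ is continuous,
$$|D(y*\eta_j)-b(y)(u*\eta_j)|\le o(1)\,k\,(1+v*\eta_j)$$
locally uniformly in $\Omega$ as $j\to\infty$. Passing to the limit in the chain rule for $(y*\eta_j)\circ\psi_j$, we find that $z=y\circ\psi$ satisfies $Dz=b(z)\bar u$ on $\psi^{-1}(\Omega)$.

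On $\{\psi=\mathrm{id}\}\cap\Omega$ we have $Dz=Dy$ a.e. We may therefore redefine $\bar u=u$ outside
$$Z_k=\{\psi\ne\mathrm{id}\}\cup\{|u|>k\}.$$
The control remains bounded, and
$$\Phi(k)|Z_k|+\int_{Z_k}\Phi(|\bar u|)\le C\epsilon_k. \tag{5.3}$$

*ii) The boundary.* Identify a neighborhood of $\partial\Omega$ in $\overline\Omega$ with $\partial\Omega\times[0,1]$ through a bi-Lipschitz collar [14, Section 7]. Fix a small $t>0$.

In the free case, let $\theta(x,s)=(x,t+s/2)$ for $s\le2t$, and $\theta=\mathrm{id}$ elsewhere. This map is bi-Lipschitz uniformly in $t$. For large $k$, $\theta(\overline\Omega)\subset\psi^{-1}(\Omega)$. We use the pair $(z\circ\theta,(\bar u\circ\theta)D\theta)$.

In the Dirichlet case, let $\theta(x,s)=(x,(2s-2t)^+)$ for $s\le2t$, and $\theta=\mathrm{id}$ elsewhere. The state $y\circ\theta$ has a bounded control on $\{s<t\}$, by the assumption on $y_0$. Elsewhere it has the control $(u\circ\theta)D\theta$. Apply step i) to this pair. For large $k$, the map $\psi$ sends $\Omega$ into itself and is the identity near $\partial\Omega$.

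*iii) Conclusion.* In both cases the new state takes values in $y(\overline\Omega)\subset\mathscr S$ and has a bounded control. It is Lipschitz, since $\Omega$ is a Lipschitz domain.

Let $k\to\infty$ and then $t\to0$. By (5.3) and the doubling property, a diagonal sequence $(y_k,u_k)$ coincides with $(y,u)$ outside sets $Z_k'$ such that
$$\int_{Z_k'}\big(1+\Phi(|u|)+\Phi(|u_k|)\big)\to0.$$
This gives $F(y_k,u_k)\to F(y,u)$ and $\int\Phi(|u_k-u|)\to0$. The reparametrizations converge uniformly to the identity, so $y_k\to y$ uniformly. $\square$

## 6. An explicit gap when (C) fails

The following example proves Theorem 3.2(2). The idea of using a Sobolev surface that is not a Lipschitz image is due to Hajłasz [9].

**Example 6.1.** Let $\phi_j=4^{-j}\Phi(2^j)$. If (C) fails, then $\sum_{j\ge0}1/\phi_j=\infty$.

*(1) Peaks of small energy.* Given $h>0$ and $J\in\mathbb N$, put $Z=\sum_{j=0}^J1/\phi_j$ and $\alpha_j=h/(Z\phi_j)$. The function
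$$x\mapsto\sum_{j=0}^J(\alpha_j-2^j|x|)^+$$
has height $h$ and is supported in the disc of radius $\alpha_0$. The radii $2^{-j}\alpha_j$ decrease, so its $\Phi$-energy is at most $C\sum\phi_j\alpha_j^2=Ch^2/Z$. Both the radius and the energy tend to zero as $J\to\infty$.

*(2) The problem.* Let $\Omega$ be the unit disc. Place in it peaks with disjoint supports, heights $h_i=i^{-1/2}$ and energies at most $2^{-i}$. Their sum $f\ge0$ is continuous, and $\int\Phi(|\nabla f|)\le1$.

For $M>0$, let $\mathscr S$ be the union of the graphs of $f$ and of $-M(1-|x|^2)$ over $\overline\Omega$. This is a topological sphere. Prescribe $y_0(x)=(x,0)$ on $\partial\Omega$.

The upper graph is admissible, with an energy independent of $M$. The lower graph is admissible and Lipschitz.

*(3) The gap.* Every admissible state covers one of the two graphs. Otherwise the equator would be contractible in the sphere with one point removed from each open hemisphere.

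An $L$-Lipschitz state $y$ cannot cover the upper graph. Indeed, suppose that $y(x_i)$ is the top of the $i$-th peak. The third component of $y$ is positive at distance less than $h_i/L$ from $x_i$. Hence the open disc of this radius lies in $\Omega$ and is mapped into the $i$-th peak. These discs are disjoint, which contradicts $\sum h_i^2=\infty$.

Thus every Lipschitz admissible state covers the lower graph, whose area is at least $M$. By the area formula, $\int|Dy|^2\ge M$. Since $\Phi(t)\ge\Phi(1)(t^2-1)$, its energy is at least $\Phi(1)(M-\pi)$. For $M$ large, this exceeds the energy of the upper graph. $\square$
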